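# On the Sample Complexity of Attention Sources That Do Not Mix

Claude

*Autonomous unpublished manuscript*

## Abstract

The metric entropy of a position-free attention layer does not grow with its context length $k$, and this yields in-sample guarantees for next-token prediction that are nearly independent of $k$. We show that out-of-sample error behaves differently. Consider $N$ stationary trajectories of $T$ binary tokens, generated by one such layer with $H$ heads and bounded weights. For fixed $H$, a large enough value bound and large $k$, the minimax Kullback–Leibler risk is
$$\frac1{NT}\Big(1+\frac{k^{2H}}{N}\Big)$$
up to constants and a factor $\ln^2(NT)$, provided $2k\le T\le e^{ck}$ and $NT\ge k^{2H+2}$. Empirical risk minimization attains this rate although the mixing time can be exponential in $k$. The upper bound extends to any fixed vocabulary and to positional encodings. For the self-attention class of Yüksel and Flammarion (2025), whose scores scale as $\sqrt k$, the role of $k^{2H}$ is played by $e^{\Theta(\sqrt k)}$. The proofs rest on an explicit two-phase source and on an extrapolation inequality for low-degree functions of autoregressive data.

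## 1 INTRODUCTION

A language model is trained on documents that may be treated as independent, while the tokens inside each document are strongly dependent. Whether the effective sample size is the number of documents $N$ or the number of tokens $NT$ is therefore a basic statistical question.

Yüksel and Flammarion (2025) study it for order-$k$ Markov sources that belong to a known class of metric entropy $\mathcal C$. Up to logarithms, they bound the in-sample error of empirical risk minimization (ERM) by $\mathcal C/NT$ and its out-of-sample error by $\tau_{\rm mix}\mathcal C/NT$. One of their examples is a self-attention layer, for which $\mathcal C$ is independent of $k$.

For this example the two bounds can be very far apart, because attention sources can have $\tau_{\rm mix}=e^{\Omega(k)}$. Slow mixing alone does not show that learning is hard. An attention layer has few parameters, so its behavior on visited contexts may determine its behavior on all others. The true price of dependence could lie anywhere between $1$ and $e^{\Theta(k)}$.

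We locate this price for three architectures. Throughout, the source belongs to the class, and the lower bounds use a binary vocabulary and $T\le e^{ck}$.

(i) For $H$ heads with bounded scores, the price is $1+k^{2H}/N$, up to logarithms, once $T\ge2k$ and $NT\ge k^{2H+2}$. The lower bound holds for every estimator, and the upper bound makes no mixing assumption.

(ii) For the self-attention class of Yüksel and Flammarion, the token rate requires $e^{\Theta(\sqrt k)}$ trajectories. Their out-of-sample bound can thus be greatly improved for this class, but not to a polynomial in $k$.

(iii) If uniform attention is followed by one ReLU unit, the risk stays above $c/(Nk^2)$ for all $N,T\le e^{ck}$. Here an exponential price is unavoidable.

## 2 RELATED WORKS

**Next-token prediction.** We use the setting of Yüksel and Flammarion (2025). Besides the bounds above, they prove $1/\sqrt{NT}$ rates under local mixing or a coupling assumption. Their Example 4.3, a chain with two weakly connected parts, is the starting point of our lower bounds. In that example the two parts have unrelated parameters, whereas ours share a few attention weights. Zekri et al. (2024) and Kavian et al. (2026) also obtain bounds that depend on mixing, and the latter treat self-attention explicitly. Li et al. (2025) and Kong et al. (2026) give further generalization bounds for transformers. Cao et al. (2026) prove upper and lower bounds in terms of model size and document count, for general and Markov–Zipf sources. Ildiz et al. (2024) learn self-attention sources under coverage conditions and observe that a single trajectory can collapse onto few tokens. To our knowledge, the dependence of the minimax risk on $k$ was not known for softmax attention sources.

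**Learning without mixing.** Simchowitz et al. (2018) replace mixing by a conditional excitation property in linear systems, and our upper bound follows this strategy. Ziemann and Tu (2022) move the mixing time into a burn-in condition under hypercontractivity. Tu et al. (2024) find a threshold on the number of trajectories for linear regression. Shekhtman et al. (2025) prove many-trajectory likelihood bounds in terms of Fisher information, including for linear attention. Han et al. (2021) avoid mixing when the task is to continue the training trajectory. Our test trajectory is independent and may lie in an unobserved phase.

**Extrapolation inequalities.** Kalavasis et al. (2024) prove transfer inequalities for low-degree polynomials and apply them to linear attention. Wei et al. (2026) study polynomial and kernel extrapolation across phase transitions. Our reduction to a univariate polynomial is a form of symmetrization (Minsky and Papert, 1969), and a related device appears in Klein et al. (2023). Our treatment of exponential sums is a discrete relative of Turán's lemma (Nazarov, 1993). The additional difficulty here is that the sampling law is generated by the unknown model and may be strongly dependent.

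## 3 PRELIMINARIES

We write $\sigma$ for the softmax and $\operatorname{osc}(u)=\max_au_a-\min_au_a$. Constants $c,C,k_0>0$ may change between occurrences. They may depend on the vocabulary size, the number of heads and the weight bounds, but never on $k,N,T$.

### 3.1 Data generation process

A context is a string $x\in[d]^k$ whose most recent token is $x_k$, with $d,k\ge2$. A model is a map $f:[d]^k\to[-B,B]^d$, with $B\ge1$, and it predicts $p_f(\cdot\mid x)=\sigma(f(x))$. All its probabilities are at least
$$\kappa:=e^{-2B}/d.$$

The source $f^\star$ belongs to a known class $\mathcal F$, and $p^\star=p_{f^\star}$. We observe $N$ independent trajectories. Each starts from an observed context $X_1$. At each time $t\le T$, a token is drawn from $p^\star(\cdot\mid X_t)$ and appended, and the oldest token is dropped to give $X_{t+1}$. The upper bounds allow any law of $X_1$ common to training and test data. The lower bounds use the stationary law.

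### 3.2 Empirical risk minimization

For a predictor $q$, define the out-of-sample error and the worst-context error by
$$\mathcal L(q)=\frac1T\sum_{t=1}^T\mathbb E\,\mathrm{KL}\big(p^\star(\cdot\mid X_t)\,\|\,q(\cdot\mid X_t)\big),\qquad \mathcal L_\infty(q)=\max_x\mathrm{KL}\big(p^\star(\cdot\mid x)\,\|\,q(\cdot\mid x)\big),$$
where the expectation is over a fresh trajectory. The minimax risk, under stationary initialization, is
$$\mathfrak R(\mathcal F)=\inf_{\hat q}\sup_{f^\star\in\mathcal F}\mathbb E\,\mathcal L(\hat q).$$
The estimator $\hat q$ may be randomized and may return any map from contexts to distributions.

We let $\hat p=p_{\hat f}$, where $\hat f\in\mathcal F$ is any model whose training cross-entropy is at most that of $f^\star$. This includes every ERM.

Let $\mathcal N\subseteq\mathcal F$ be a smallest $1/(2NT)$-net in the supremum norm. For $\delta\in(0,1)$, put
$$\ell:=\ln(3|\mathcal N|/\delta).$$
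Under the Lipschitz and entropy assumptions of Yüksel and Flammarion, $\ell\le\mathcal C\ln(2eLNT)+\ln(3/\delta)$, where $L$ is the Lipschitz constant.

### 3.3 Mixing time

The mixing time $\tau_{\rm mix}$ is the least $t$ such that the laws of $X_{t+1}$ from any two initial contexts are within $1/e$ in total variation. It appears only in comparisons with earlier bounds.

### 3.4 Examples

**Multi-head attention.** For $\beta>0$, let $\mathcal A_H^{\rm pos}$ consist of the models
$$f(x)=\sum_{i=1}^H\frac{\sum_{j=1}^ke^{s_i(j,x_j,x_k)}\,v_i(j,x_j,x_k)}{\sum_{j=1}^ke^{s_i(j,x_j,x_k)}},\qquad |s_i|\le\beta,\quad\|v_i\|_\infty\le B/H. \tag{1}$$
The last token is the query. This form accommodates bounded positional encodings and a residual connection.

The position-free class $\mathcal A_H$ has scores $s_i(x_j,x_k)$ and values $v_i(x_j)$. It has $2Hd^2$ bounded parameters and a Lipschitz constant independent of $k$, so $\ln|\mathcal N|\le C\ln(eNT)$.

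**Self-attention with a pooled query.** Let $\mathcal S$ be the class of Yüksel and Flammarion (2025, Section 3.4), with the softmax taken over the $k$ positions:
$$f(x)=\frac{\sum_je^{s_j}Ve_{x_j}}{\sum_je^{s_j}},\qquad s_j=\frac1{\sqrt k}\sum_{i=1}^k\langle Qe_{x_i},Ke_{x_j}\rangle. \tag{2}$$
The $d\times d$ matrices $Q,K,V$ have operator norms at most $B_Q,B_K,B_V>0$. We put $\lambda=B_QB_K$ and $B=\max\{1,B_V\}$. The parametrization is $O(\sqrt k)$-Lipschitz, so $\ln|\mathcal N|\le C\ln(kNT)$.

**Uniform attention and one ReLU.** With $\bar x=\frac1k\sum_je_{x_j}$, let $\mathcal U$ consist of the models $f(x)=W\bar x+w\max\{0,\langle u,\bar x\rangle\}$ whose parameters have entries in $[-2,2]$.

## 4 SAMPLE COMPLEXITY OF ATTENTION SOURCES

**Bounded scores.** Our first result places no condition on the source beyond membership in the class.

**Theorem 4.1.** *Let $f^\star\in\mathcal F\subseteq\mathcal A_H^{\rm pos}$. There is $C_0=C_0(d,B,\beta)$ such that the following holds with $\Lambda=(C_0k)^{2H}$. If $T\ge2k$ and $NT\ge8k\Lambda\ell$, then with probability at least $1-\delta$,*
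$$\mathcal L(\hat p)\le\frac{288B\ell}{NT}\Big(1+\Lambda\min\Big\{1,\frac\ell N\Big\}\Big),\qquad\mathcal L_\infty(\hat p)\le\frac{145B\Lambda\ell}{NT}. \tag{3}$$

For fixed $d,H,B,\beta$, one trajectory of polynomial length therefore suffices to learn the model on all $d^k$ contexts. The next result shows that the exponent $2H$ cannot be lowered.

**Theorem 4.2.** *Fix $d=2$, $H\ge1$, $B\ge2$ and $\beta>0$. For $k\ge k_0$, $N\ge1$ and $k\le T\le e^{ck}$,*
$$\mathfrak R(\mathcal A_H)\ge\frac c{NT}+\frac cN\min\Big\{\frac1{k^2},\frac{k^{2H}}{NT}\Big\}.$$

**Corollary 4.3.** *Under the conditions of Theorem 4.2, suppose also that $T\ge2k$ and $NT\ge k^{2H+2}$. Then*
$$\frac c{NT}\Big(1+\frac{k^{2H}}N\Big)\le\mathfrak R(\mathcal A_H)\le\frac{C\ln^2(NT)}{NT}\Big(1+\frac{k^{2H}}N\Big).$$

In this range, and up to logarithms, tokens count as independent samples exactly when there are at least $k^{2H}$ documents. Below this threshold the risk falls as $N^{-2}$. One factor $1/N$ is the mass of a phase that the training set can miss. The other comes from extrapolating into that phase with more data.

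**Scores of order $\sqrt k$.** For the class (2), the threshold is stretched exponential.

**Theorem 4.4.** *Fix $B_Q,B_K,B_V>0$.*

*(i) For any $d$ and $k\ge3d^3$, Theorem 4.1 holds for $f^\star\in\mathcal F\subseteq\mathcal S$ with $\Lambda=Ck^{6d^2}e^{16\lambda\sqrt k}$.*

*(ii) For $d=2$, $k\ge k_0$, $N\ge1$ and $k\le T\le e^{ck}$,*
$$\mathfrak R(\mathcal S)\ge\frac c{NT}+\frac cN\min\Big\{\frac1{k^2},\frac{e^{c\sqrt k}}{NT}\Big\}.$$

Take $N=1$ and $T=\lfloor e^{c\sqrt k}\rfloor$. The class has twelve parameters, and ERM has in-sample error $O(\ln T/T)$. Yet every estimator has worst-case out-of-sample risk $\Omega(1/\ln^4T)$.

**One ReLU unit.** A nonlinearity that vanishes on a whole phase prevents extrapolation altogether.

**Theorem 4.5.** *For $d=2$, $k\ge k_0$ and $N,T\le e^{ck}$, we have $\mathfrak R(\mathcal U)\ge c/(Nk^2)$.*

## 5 DISCUSSION

**Comparison with mixing bounds.** Under the conditions of the lower bounds, each class contains a source with $\tau_{\rm mix}\ge e^{ck}$ (Lemma C.3). The fast rate of Yüksel and Flammarion requires $T\gg\tau_{\rm mix}$, so it does not apply to these sources in our range of $T$. The three classes share an exponential worst-case mixing time and a bounded number of parameters, yet their prices are polynomial, stretched exponential and exponential.

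**No polynomial bound for all head counts.** There are no fixed $a,a'>0$ for which $\mathfrak R(\mathcal A_H)\le C_Hk^a/(NT)^{a'}$ holds for all $H,k,N,T$, whatever the constants $C_H$. Indeed, at $N=1$ and $T=k^{2H+2}$ the risk is at least $c_Hk^{-2}$, which contradicts such a bound for large $H$. This excludes every guarantee that is polynomial in context length, metric entropy and Lipschitz constant and decays as a fixed power of $NT$.

**Limitations.** We treat one layer and a realizable source. The lower bounds are worst-case statements about predictors that see $k$ tokens, with $H$ fixed and $k$ large. The sharp rate for $NT<k^{2H+2}$ and the constant in $e^{\Theta(\sqrt k)}$ remain open.

## 6 SKETCH OF PROOFS

**Upper bounds.** Write $g_f(x)=\mathrm{KL}(p^\star(\cdot\mid x)\,\|\,p_f(\cdot\mid x))$. We prove that
$$\max_yg_f(y)\le\Lambda\,\mathbb E[g_f(X_{k+1})\mid X_1=x]\qquad\text{for all }f\in\mathcal F\text{ and all }x. \tag{4}$$
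An error anywhere is thus visible, at reduced strength, after $k$ steps from any context. This turns an in-sample bound into (3).

For $H$ heads, clearing denominators turns a difference of logits into a function of degree $2H$. We replace each generated token by the corresponding token of a target $y$ with probability $t$. The mean of the function is then a polynomial in $t$ of degree at most $2H$. For $t\lesssim k^{-1/2}$, the modified string has bounded $\chi^2$-divergence from the original. Extrapolating to $t=1$ costs $k^H$, or $k^{2H}$ after squaring.

**Lower bounds.** If the next token depends only on the fraction $h$ of ones in the window, the stationary law is explicit and of Curie–Weiss type. We arrange two phases, as in the low-temperature Curie–Weiss model (Levin et al., 2010), and give the second one mass $1/(16N)$. With constant probability, all training data stay in the first phase, where $h=h_0+O(k^{-1/2})$.

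An $H$-head layer has $2H+1$ free parameters as a function of $h$. As in Padé approximation, two layers can then differ by order $\varepsilon(h-h_0)^{2H}$. Each training token carries information of order $\varepsilon^2k^{-2H}$ about this difference, while the missed phase contributes $\varepsilon^2/N$ to the risk.

## 7 CONCLUSION

For the attention sources studied here, out-of-sample error is governed by how well the class extrapolates from the fluctuations within one phase. In the stated ranges, this costs $k^{2H}$ for bounded scores and $e^{\Theta(\sqrt k)}$ for the pooled-query class. Finding the corresponding exponent for several layers is a natural next problem.

## ORGANIZATION OF THE APPENDIX

- Appendix A contains divergence bounds and the extrapolation inequality.
- Appendix B proves Theorems 4.1 and 4.4(i), and the upper bound in Corollary 4.3.
- Appendix C develops two-phase sources.
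- Appendix D proves Theorems 4.2, 4.4(ii) and 4.5.

## A PRELIMINARY TOOLS

### A.1 Kullback–Leibler divergence

For $u,u'\in[-B,B]^d$,
$$\frac\kappa4\operatorname{osc}(u'-u)^2\le\mathrm{KL}(\sigma(u)\,\|\,\sigma(u'))\le\frac18\operatorname{osc}(u'-u)^2. \tag{5}$$
To see this, put $\Delta=u'-u$. The divergence equals $\int_0^1(1-s)\operatorname{Var}_{\sigma(u+s\Delta)}(\Delta)\,ds$, and the variance lies between $\kappa\operatorname{osc}(\Delta)^2/2$ and $\operatorname{osc}(\Delta)^2/4$.

We also use the following inequality (Birgé and Massart, 1998, Lemma 5). If $p\le Rq$ pointwise, then
$$\mathrm{KL}(p\,\|\,q)\le(2+\ln R)\sum_a(\sqrt{p_a}-\sqrt{q_a})^2. \tag{6}$$
Finally, $|\ln\sigma(u)_a-\ln\sigma(u')_a|\le2\|u-u'\|_\infty$.

### A.2 Extrapolation from an autoregressive source

A function on $[d]^k$ has *degree at most $D$* if it is a sum of functions that each depend on at most $D$ coordinates.

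**Lemma A.1.** *Suppose that $p(a\mid x)\ge\kappa$ and*
$$|\ln p(a\mid x)-\ln p(a\mid x')|\le\sum_{j=1}^k\gamma_j\mathbb 1(x_j\ne x_j')$$
*for all $a,x,x'$, where $\gamma_j\ge0$ and $\sum_j\gamma_j\le\Gamma$. Let $\xi\in[d]^k$ be the next $k$ tokens generated from any fixed context. Put $M=(1+\Gamma e^{2\Gamma})/\kappa$. Then every $F$ of degree at most $D$ satisfies*
$$\max_yF(y)^2\le e\,(16M^2k)^D\,\mathbb E F(\xi)^2.$$

The total influence $\Gamma$ need not be small.

*Proof.* Fix $y$. For $t\in[0,1]$, form $\zeta$ by independently replacing each $\xi_j$ by $y_j$ with probability $t$. Let $\nu$ and $\nu_t$ be the laws of $\xi$ and $\zeta$. In Steps 1 and 2 we take $t<1$.

*Step 1: replacements remain unlikely after conditioning.* We claim that for $j<s\le k$ and $z\in[d]^{s-1}$,
$$\mathbb P(\xi_j\ne z_j\mid\zeta_{<s}=z)\le te^\Gamma/\kappa. \tag{7}$$
The probability is zero unless $z_j=y_j$, so assume this equality.

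Take a prefix $w\in[d]^{s-1}$ with $w_j\ne z_j$, and let $w'$ be $w$ with its $j$th token changed to $z_j$. The probability of producing $z$ from $w$ is $t$ times that of producing it from $w'$. Token $j$ occupies a different window position at each later step, so
$$\nu(w)\le e^\Gamma\,\frac{\nu(w_j\mid w_{<j})}{\kappa}\,\nu(w').$$
Summing over $w_j$, and then over the other coordinates, proves (7).

*Step 2: the likelihood ratio has a bounded second moment.* Let $\rho_s(a,z)=\nu_t(a\mid z)/\nu(a\mid z)$ be the ratio of the conditional laws of token $s$. Then
$$\rho_s(a,z)=(1-t)\,\mathbb E\Big[\frac{\nu(a\mid\xi_{<s})}{\nu(a\mid z)}\,\Big|\,\zeta_{<s}=z\Big]+t\,\frac{\mathbb 1(a=y_s)}{\nu(a\mid z)}.$$
The logarithm of the ratio inside the expectation has absolute value at most $\Gamma$. By (7), its conditional mean absolute value is at most $\Gamma te^\Gamma/\kappa$. Since $|e^u-1|\le e^\Gamma|u|$ for $|u|\le\Gamma$,
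$$|\rho_s(a,z)-1|\le\Gamma e^{2\Gamma}t/\kappa+t/\kappa=Mt.$$
Under $\nu$, each $\rho_s$ has conditional mean one. Hence
$$\mathbb E_\nu(d\nu_t/d\nu)^2\le(1+M^2t^2)^k\le e\qquad\text{for }t\le t_0:=1/(M\sqrt k).$$

*Step 3: extrapolation in $t$.* The function $\varphi(t)=\mathbb EF(\zeta)$ is a polynomial of degree at most $D$, and $\varphi(1)=F(y)$. By Cauchy–Schwarz, $\varphi(t)^2\le e\,\mathbb EF(\xi)^2$ on $[0,t_0]$. The extremal property of the Chebyshev polynomial $\mathsf T_D$ gives
$$|\varphi(1)|\le\mathsf T_D(2/t_0-1)\max_{[0,t_0]}|\varphi|\le(4/t_0)^D\max_{[0,t_0]}|\varphi|.\qquad\square$$

## B PROOFS OF THE UPPER BOUNDS

### B.1 From extrapolation to risk

**Proposition B.1.** *Suppose (4) holds with $\Lambda\ge1$. If $T\ge2k$ and $NT\ge8k\Lambda\ell$, then (3) holds with probability at least $1-\delta$.*

*Proof.* Fix $f\in\mathcal N$. Let $S$ be the sum of $g_f$ over the $NT$ training contexts, and let $G=\max_xg_f(x)$. Let $Y$ be the sum of $\ln(p_f/p^\star)$ over the training tokens. We prove three inequalities, each of which fails with probability at most $e^{-\ell}$. They are trivial if $G=0$.

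*In-sample error.* This is the standard likelihood argument (Zhang, 2006). Put $\omega(x)=1-\sum_a\sqrt{p^\star(a\mid x)p_f(a\mid x)}$. The conditional mean of $\sqrt{p_f/p^\star}$ at context $x$ is $1-\omega(x)\le e^{-\omega(x)}$. Therefore $\mathbb E\exp(Y/2+\sum\omega)\le1$, with the sum over training contexts. Inequality (6) with $R=e^{4B}$ gives $g_f\le12B\omega$. By Markov's inequality,
$$S\le12B(\ell-Y/2). \tag{8}$$

*Worst-context error.* We use $e^{-u}\le1-u/2$ on $[0,1]$. For $t>k$, condition (4) gives
$$\mathbb E\big[e^{-g_f(X_t)/G}\mid X_1,\dots,X_{t-k}\big]\le e^{-1/(2\Lambda)}.$$
Iterate this within each residue class of $t$ modulo $k$, and combine the $k$ classes by Hölder's inequality. Since $T-k\ge T/2$, we obtain $\mathbb Ee^{-S/(kG)}\le e^{-NT/(4k\Lambda)}$. Markov's inequality yields
$$\frac SG\ge\frac{NT}{4\Lambda}-k\ell\ge\frac{NT}{8\Lambda}. \tag{9}$$

*Independence of trajectories.* The quantity $S/(TG)$ is a sum of $N$ independent variables in $[0,1]$, each with mean $\mathcal L(p_f)/G$. Thus $\mathbb Ee^{-S/(TG)}\le e^{-N\mathcal L(p_f)/(2G)}$, and
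$$\mathcal L(p_f)\le\frac{2S}{NT}+\frac{2G\ell}N. \tag{10}$$

By a union bound, (8)–(10) hold throughout $\mathcal N$ with probability at least $1-\delta$. Choose $f\in\mathcal N$ nearest to $\hat f$. Their log-probabilities differ by at most $1/(NT)$, so $Y\ge-1$ and $|g_f-g_{\hat f}|\le1/(NT)$.

As $\ell\ge1$, (8) gives $S\le18B\ell$, and (9) gives $G\le144B\Lambda\ell/(NT)$. Combining these with (10) and $\mathcal L(p_f)\le G$ proves (3). $\square$

By (5), condition (4) holds with $\Lambda=\Lambda_0/\kappa$ as soon as every function of the form $\Delta=(f-f^\star)_a-(f-f^\star)_{a'}$ satisfies
$$\max_y\Delta(y)^2\le\Lambda_0\,\mathbb E[\Delta(X_{k+1})^2\mid X_1=x]\qquad\text{for all }x. \tag{11}$$

### B.2 Proof of Theorem 4.1

In (1), every attention weight is at most $e^{2\beta}/k$. For $j<k$, the output of a head is therefore within $2Be^{2\beta}/(Hk)$ of its output with position $j$ deleted. So changing $x_j$ changes $f^\star$ by at most $4Be^{2\beta}/k$. Lemma A.1 applies with $\gamma_j=8Be^{2\beta}/k$ for $j<k$, with $\gamma_k=4B$, and with $\Gamma=12Be^{2\beta}$.

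Let $Z$ be the product of the $2H$ denominators of $f$ and $f^\star$, each divided by $k$. Then $e^{-2H\beta}\le Z\le e^{2H\beta}$. Fix $y$ and set
$$F(z)=(Z\Delta)(z_1,\dots,z_{k-1},y_k).$$
With the query fixed, every numerator and denominator in (1) has degree at most one. Thus $F$ has degree at most $2H$.

Take $\xi=X_{k+1}$. Given $\xi_{<k}$, the event $\xi_k=y_k$ has probability at least $\kappa$, so $\mathbb EF(\xi)^2\le\kappa^{-1}\mathbb E(Z\Delta)(\xi)^2$. Lemma A.1 now gives (11) with
$$\Lambda_0=\kappa^{-1}e^{8H\beta+1}(16M^2k)^{2H}.$$
Hence $\Lambda_0/\kappa\le(C_0k)^{2H}$ for some $C_0(d,B,\beta)$, and Proposition B.1 applies. $\square$

For the upper bound in Corollary 4.3, take $\delta=1/(NT)$, so that $\ell\le C\ln(NT)$. For large $k$, the condition $NT\ge k^{2H+2}$ implies $NT\ge8k\Lambda\ell$. On the failure event the loss is at most $4B$. Taking expectations gives the bound.

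### B.3 Proof of Theorem 4.4(i)

A model in $\mathcal S$ depends only on the count vector $n$ of the context. Its denominator is $Z(n)=\sum_an_ae^{\langle\lambda_a,n\rangle}$, where $\lambda_a=k^{-1/2}Q^\top Ke_a$. On contexts, $e^{-\lambda\sqrt k}\le Z/k\le e^{\lambda\sqrt k}$. With $Z^\star$ the denominator of $f^\star$,
$$F:=ZZ^\star\Delta=\sum_{a,a'}c_{aa'}\,n_an_{a'}\,e^{\langle\mu_{aa'},n\rangle},\qquad\|\mu_{aa'}\|_\infty\le2\lambda/\sqrt k.$$
We regard $F$ as a function on $\mathbb Z^d$.

Let $E_u$ be the shift by $u$. Applied to a polynomial times $e^{\langle\mu,n\rangle}$, the operator $E_u-e^{\langle\mu,u\rangle}$ lowers the degree of the polynomial. Put $J=3d^2$, let $\mu_1,\dots,\mu_J$ list every $\mu_{aa'}$ three times, and set $\mu_i=0$ for $i>J$. Since shifts commute,
$$\prod_{i=1}^J\big(E_{u_i}-e^{\langle\mu_i,u_i\rangle}\big)F=0\qquad\text{for all }u_1,\dots,u_J. \tag{12}$$

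Fix $x$. Let $n^0$ be the count vector of its last $k-Jd$ tokens plus $(J,\dots,J)$. Every count vector of a context can be written $n^0+u_1+\dots+u_s$, with $s\le k$ and each $u_j$ a difference of two basis vectors.

For $I\subseteq[s]$, put $z_{j,I}=\exp\langle\mu_{1+|I\cap[j-1]|},u_j\rangle$. Induction on $s$, using $E_u=z+(E_u-z)$, gives
$$E_{u_1}\cdots E_{u_s}=\sum_{I\subseteq[s]}\ \prod_{j\notin I}z_{j,I}\prod_{j\in I}(E_{u_j}-z_{j,I}).$$
By (12), the terms with $|I|\ge J$ annihilate $F$. At most $(k+1)^J$ terms remain, and $z_{j,I}\le e^{4\lambda/\sqrt k}$. Therefore
$$\Big|F\Big(n^0+\sum_{j\le s}u_j\Big)\Big|\le(2k+2)^Je^{4\lambda\sqrt k}\max_{|I|<J}\Big|F\Big(n^0+\sum_{j\in I}u_j\Big)\Big|.$$

For $|I|<J$, the vector $(J,\dots,J)+\sum_{j\in I}u_j$ is nonnegative and sums to $Jd$. Each count vector on the right is thus reached from $x$ in exactly $Jd$ steps with probability at least $\kappa^{Jd}$. Squaring and dividing by the denominators gives (11), with $X_{Jd+1}$ in place of $X_{k+1}$, for
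$$\Lambda_0=\kappa^{-Jd}(2k+2)^{2J}e^{16\lambda\sqrt k}.$$
This holds for every $x$, and $k\ge Jd$, so the Markov property gives (11) itself. Proposition B.1 completes the proof. $\square$

## C TWO-PHASE SOURCES

From now on the tokens are $0$ and $1$. Write $|x|$ for the number of ones in $x$ and $h=|x|/k$. A *profile* $R:[0,1]\to\mathbb R$ defines the source
$$p_R(1\mid x)=\frac{e^{R(h)}}{1+e^{R(h)}}.$$
All profiles below are bounded by a constant. Let $\Omega_0=\{h\le1/2\}$ and $\Omega_1=\{h>1/2\}$. For $r\ge1/k$, a trajectory cannot pass between them without visiting the band $\{|h-1/2|\le r\}$.

**Lemma C.1.** *The stationary law of $p_R$ is $\pi_R(x)\propto e^{W_R(|x|)}$, where*
$$W_R(m)=\sum_{j=0}^{m-1}R(j/k)+\ln\big(1+e^{R(m/k)}\big).$$

*Proof.* Consider the law on $\{0,1\}^{k+1}$ proportional to $\exp\sum_{j<|z|}R(j/k)$. Its first $k$ coordinates have law $\pi_R$, and the last has conditional law $p_R$. By exchangeability, its last $k$ coordinates also have law $\pi_R$. The chain is irreducible, so this is its only stationary law. $\square$

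**Lemma C.2.** *Let $R'=R+\Delta$, with $\sup|\Delta|\le1/(k+1)$. Put $\pi=\pi_R$ and $U=(W_{R'}-W_R)(|x|)$. Suppose that for some $r\ge1/k$,*
$$\pi(\Omega_1)=\frac1{16N},\qquad NT\,\pi(|h-1/2|\le r)\le\frac1{16}, \tag{13}$$
*and that*
$$N\operatorname{Var}_\pi U+NT\,\mathbb E_\pi[\Delta^2\mathbb 1_{\Omega_0}]\le\frac1{64}. \tag{14}$$
*Then every class containing both sources has minimax risk at least $c\,\mathbb E_\pi\Delta^2$.*

*Proof.* We have $|U|\le1$ and $\pi':=\pi_{R'}=\pi e^U/\mathbb E_\pi e^U$. Thus $\pi'\ge e^{-2}\pi$. Since $e^u\le1+u+2u^2$ for $|u|\le2$,
$$\mathrm{KL}(\pi\,\|\,\pi')=\ln\mathbb E_\pi e^{U-\mathbb E_\pi U}\le2\operatorname{Var}_\pi U.$$

Let $P$ and $P'$ be the two laws of the training set. Let $P''$ be its law when trajectories start from $\pi'$ and follow the profile $R+\Delta\mathbb 1_{\Omega_0}$. The chain rule, stationarity under $P$, (5) and (14) give $\mathrm{KL}(P\,\|\,P'')\le1/32$. By Pinsker's inequality, $\|P-P''\|_{\rm TV}\le1/8$.

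Let $\mathcal E$ be the event that all training contexts lie in $\Omega_0$. By (13), $P(\mathcal E^c)\le1/8$, so $P''(\mathcal E^c)\le1/4$. The laws $P'$ and $P''$ assign the same probability to every sample in $\mathcal E$. Hence $\|P-P'\|_{\rm TV}\le3/8$.

Let $\mathcal L$ and $\mathcal L'$ be the losses under the two sources. For any predictor $q$, Pinsker's inequality gives
$$\mathcal L(q)+\mathcal L'(q)\ge\sum_x\min\{\pi(x),\pi'(x)\}\big(p_R(1\mid x)-p_{R'}(1\mid x)\big)^2\ge c\,\mathbb E_\pi\Delta^2.$$
Integrating against $\min\{P,P'\}$, which has mass at least $5/8$, proves the claim. $\square$

Write $\operatorname{Ent}(h)=-h\ln h-(1-h)\ln(1-h)$. Stirling's formula gives, uniformly in $0\le m\le k$ and with $h=m/k$,
$$\binom km\asymp\frac{e^{k\operatorname{Ent}(h)}}{\sqrt{1+kh(1-h)}}. \tag{15}$$

**Lemma C.3.** *Let $(R_k)$ be uniformly bounded profiles. Let $\Phi$ be a fixed Lipschitz function such that, uniformly in $m\le k$,*
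$$\sum_{j<m}R_k(j/k)=k\Phi(m/k)+O(\sqrt k).$$
*Suppose $\Psi=\operatorname{Ent}+\Phi$ has exactly two global maximizers, $0<h_0<1/2<h_1<1$.*

*Then there are $r,c_0>0$ with the following property. For $k\ge k_0$ and $N\le e^{c_0k}$, there is $b$ with $|b|\le C(\sqrt k+\ln N)/k\le1$ such that $\pi=\pi_{R_k+b}$ satisfies*
$$\pi(\Omega_1)=\frac1{16N},\qquad\pi(|h-1/2|\le r)\le e^{-3c_0k}.$$
*In particular, (13) holds for $T\le e^{c_0k}$. This source has $\tau_{\rm mix}\ge e^{c_0k}$.*

*Proof.* By Lemma C.1 and (15), for $|b|\le1$ the unnormalized mass of $\{|x|=m\}$ is
$$\exp\big(k\Psi(h)+bkh+O(\sqrt k)\big).$$
Bound one side from below by the grid point nearest its maximizer, and the other side from above termwise. This shows that $\ln[\pi(\Omega_1)/\pi(\Omega_0)]$ is

- at least $bk(h_1-1/2)-O(\sqrt k)$ when $b\ge0$;
- at most $bk(1/2-h_0)+O(\sqrt k)$ when $b\le0$.

For small $c_0$, continuity in $b$ gives a value of the stated size at which the ratio equals $1/(16N-1)$.

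Choose $r,\gamma>0$ such that $\Psi\le\max\Psi-\gamma$ on the band. Its mass is at most $\exp(-\gamma k+|b|k+O(\sqrt k))$. For small $c_0$ and large $k$, this is at most $e^{-3c_0k}$.

Finally, start the chain from $\pi$ conditioned on either side. It visits the band within $t$ steps with probability at most $16N(t+1)e^{-3c_0k}$. For $t\le e^{c_0k}$ this tends to zero, so the two laws remain at total variation distance $1-o(1)$. $\square$

## D PROOFS OF THE LOWER BOUNDS

We first show that $\mathcal A_H$ and $\mathcal S$ satisfy
$$\mathfrak R\ge c/(NT)\qquad\text{for }T\ge k. \tag{16}$$
Both classes contain the constant profiles $0$ and $\varepsilon=c/\sqrt{NT}$. Under either profile the data are at most $2NT$ independent tokens, so the divergence between the two data laws is at most $NT\varepsilon^2/4$. For any predictor, the two losses sum to at least $c\varepsilon^2$: apply Pinsker's inequality as in Lemma C.2, noting that the two context laws also have divergence at most $k\varepsilon^2/8$. For a small constant in $\varepsilon$, the two-point argument gives (16).

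Since a maximum is at least half a sum, it remains to prove the second term of each bound.

### D.1 Proof of Theorem 4.2

By (16), we may assume $N\le k^{2H}$.

**Profiles in the class.** A head that gives token $a$ the score $a\ln w$ places total weight
$$\alpha_w(h)=\frac{wh}{1+(w-1)h}$$
on the ones. In head $i$, use $w=w_i$ and give token $a$ the value $\frac12(v_0/H+av_i)(-1,1)$. The resulting profile is
$$R_\vartheta=v_0+\sum_{i=1}^Hv_i\alpha_{w_i},\qquad\vartheta=(v_0,\dots,v_H,w_1,\dots,w_H).$$
Since $B\ge2$ and $\beta>0$, all parameters near $v_0=-3$, $v_i=6/H$, $w_i=1$ give models in $\mathcal A_H$.

**A base point with two phases.** Put $\Phi(h)=\int_0^hR_\vartheta$. At the parameters just listed, $R_\vartheta=6h-3$. The function $\Psi=\operatorname{Ent}+\Phi$ is then symmetric about $1/2$, and
$$\Psi''(h)=6-\frac1{h(1-h)}.$$
This is positive at $1/2$ and has exactly two zeros. Also $\Psi'(0^+)=+\infty$. By Rolle's theorem, $\Psi$ has exactly two local maxima, one on each side of $1/2$, and both are nondegenerate.

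Move the $w_i$ slightly so that they are distinct and different from $1$. This is a small $C^2$ perturbation of $\Phi$, so the two nondegenerate maxima persist and remain the only candidates for a global maximum. Increasing $v_0$ raises the right maximum relative to the left, so a small adjustment of $v_0$ makes their heights equal.

Fix this $\vartheta$, which does not depend on $k$. Lemma C.3 applies to $R_k=R_\vartheta$. Moreover,
$$\Psi(h)\le\Psi(h_0)-c(h-h_0)^2\ \text{ on }[0,1/2],\qquad\Psi(h)\ge\Psi(h_0)-C(h-h_0)^2\ \text{ near }h_0. \tag{17}$$

**Contact of order $2H$.** Let $\Pi(h)=\prod_i(1+(w_i-1)h)$. The partial derivatives of $R_\vartheta$ in its parameters are
$$1,\qquad\alpha_{w_i}(h),\qquad\frac{v_ih(1-h)}{(1+(w_i-1)h)^2}\qquad(1\le i\le H).$$
They are linearly independent, because the last two have poles of orders one and two at the distinct points $1/(1-w_i)$. Each is a polynomial of degree at most $2H$ divided by $\Pi^2$. Hence no nontrivial combination vanishes to order $2H+1$ at $h_0$.

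It follows that the map $\vartheta\mapsto(R_\vartheta^{(j)}(h_0))_{j=0}^{2H}$, with $h_0$ held fixed, has an invertible derivative. For small $\varepsilon>0$, the inverse function theorem gives a nearby $\vartheta_\varepsilon$ that increases the last coordinate by $\varepsilon$ and preserves the others.

Let $\Pi_\varepsilon$ be the corresponding denominator. The difference $\Delta=R_{\vartheta_\varepsilon}-R_\vartheta$ is a polynomial of degree at most $2H$ divided by $\Pi\,\Pi_\varepsilon$, and it vanishes to order $2H$ at $h_0$. Therefore
$$\Delta(h)=\frac{\varepsilon(h-h_0)^{2H}}{(2H)!}\cdot\frac{\Pi(h_0)\Pi_\varepsilon(h_0)}{\Pi(h)\Pi_\varepsilon(h)}\asymp\varepsilon(h-h_0)^{2H}\qquad\text{on }[0,1]. \tag{18}$$

**Fluctuations in the first phase.** Take $b$ from Lemma C.3. Since $N\le k^{2H}$, we have $|b|\le C/\sqrt k$. Thus $R=R_\vartheta+b$ and $R'=R+\Delta$ both belong to the class when $k$ is large and $\varepsilon$ is small.

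Put $\pi=\pi_R$ and $y=\sqrt k(h-h_0)$. As $R_\vartheta$ is smooth, $W_R(m)=k\Phi(h)+bkh+O(1)$. Compare the mass at $m$ with the total mass of the $\asymp\sqrt k$ grid points with $|y|\le1$. By (15) and (17), for $m\le k/2$,
$$\pi(|x|=m)\le Ck^{-1/2}(1+|y|)\,e^{-cy^2+C|y|}.$$
The factor $1+|y|$ accounts for the square root in (15) when $h<h_0/2$. Consecutive values of $y$ are $k^{-1/2}$ apart, so
$$\mathbb E_\pi\big[(1+|y|)^{4H+2}\mathbb 1_{\Omega_0}\big]\le C. \tag{19}$$

**Choice of $\varepsilon$.** By (18) and (19),
$$\mathbb E_\pi[\Delta^2\mathbb 1_{\Omega_0}]\le C\varepsilon^2k^{-2H}.$$
Let $U_0$ be the value of $U$ at $|x|=\lfloor kh_0\rfloor$. Then $U-U_0$ is a sum of $O(\sqrt k(1+|y|))$ terms, each of size at most $C\varepsilon k^{-H}(1+|y|)^{2H}$. We use this bound on $\Omega_0$, and the bound $|U-U_0|\le C\varepsilon k$ on $\Omega_1$. Since $\pi(\Omega_1)=1/(16N)$,
$$N\operatorname{Var}_\pi U\le C\varepsilon^2(Nk^{1-2H}+k^2).$$

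As $T\ge k$, the left side of (14) is at most $C\varepsilon^2(k^2+NTk^{-2H})$. All hypotheses of Lemma C.2 therefore hold for
$$\varepsilon^2=c\min\{k^{-2},\,k^{2H}/(NT)\}.$$
By (18), $\Delta\ge c\varepsilon$ on $\Omega_1$, so $\mathbb E_\pi\Delta^2\ge c\varepsilon^2/N$. This proves the theorem and the lower bound in Corollary 4.3. $\square$

### D.2 Proof of Theorem 4.4(ii)

Let $u=(-1,1)/\sqrt2$, $Q=B_Quu^\top$ and $K=B_Kuu^\top$. In (2), the score of a one exceeds that of a zero by $\lambda\sqrt k(2h-1)$. The total attention on ones is
$$\alpha(h)=\frac{he^{\lambda\sqrt k(2h-1)}}{he^{\lambda\sqrt k(2h-1)}+1-h}.$$
This function is increasing, $\alpha(1/2)=1/2$, and
$$|\alpha(h)-\mathbb 1(h>1/2)|\le e^{-\lambda\sqrt k|2h-1|}. \tag{20}$$

Put $v=\min\{1,B_V/2\}$ and $R_k=v(2\alpha-1)$. The right side of (20) sums to $O(\sqrt k)$ over the grid. Hence Lemma C.3 applies with
$$\Phi(h)=v\big(|h-1/2|-1/2\big),\qquad h_0=\frac1{1+e^v},\qquad h_1=1-h_0.$$
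Let $r$ be the band width from that lemma and put $\Lambda_1=e^{4\lambda r\sqrt k}$. By (16), we may assume $N\le\Lambda_1$, and then $b=O(k^{-1/2})$.

Take $R=R_k+b$ and $\Delta=\varepsilon\alpha$. The profile $R+\Delta$ is realized by the matrix $V$ with rows $(0,0)$ and $(-v+b,\ v+b+\varepsilon)$. Its norm is at most $B_V$ for large $k$ and $0\le\varepsilon\le1/k$.

By (20) and the bound on the mass of the band,
$$\mathbb E_\pi[\alpha^2\mathbb 1_{\Omega_0}]\le\Lambda_1^{-1}+e^{-3c_0k}\le2/\Lambda_1.$$
Since $\alpha$ is increasing, $0\le U\le(k+1)\varepsilon\alpha(h)$. Therefore
$$N\operatorname{Var}_\pi U\le N(k+1)^2\varepsilon^2\Big(\frac2{\Lambda_1}+\frac1{16N}\Big)\le Ck^2\varepsilon^2.$$
Lemma C.2 applies with $\varepsilon^2=c\min\{k^{-2},\Lambda_1/(NT)\}$. On $\Omega_1$ we have $\alpha\ge1/2$, so $\mathbb E_\pi\Delta^2\ge\varepsilon^2/(64N)$. $\square$

### D.3 Proof of Theorem 4.5

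Apply Lemma C.3 to $R_k=6h-3$, whose potential was analyzed in Appendix D.1. Take $R=R_k+b$ and $\Delta=\varepsilon\max\{0,h-1/2\}$.

Both sources belong to $\mathcal U$. Column $a$ of $W$ is $\frac12(6a-3+b)(-1,1)$, the vector $u$ is $(-1/2,1/2)$, and $w$ is $0$ or $(0,\varepsilon)$.

Both $\Delta$ and $U$ vanish on $\Omega_0$, and $|U|\le(k+1)\varepsilon$. So the hypotheses of Lemma C.2 hold with $\varepsilon=c/k$, for all $N,T\le e^{c_0k}$. Finally, for large $k$,
$$\mathbb E_\pi\Delta^2\ge\varepsilon^2r^2\Big(\frac1{16N}-e^{-3c_0k}\Big)\ge\frac c{Nk^2}.\qquad\square$$
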